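# Buying Data from Many Sources: How Much Competition Does Information Procurement Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer estimates a $d$-dimensional parameter using samples from providers whose per-sample costs and Fisher information matrices are private. Her loss is weighted estimation error plus payments. We compare it with the full-information loss of the best design in which no seller supplies more than a $1/K$ share of the information in any direction.

For linear costs and any convex, monotone error criterion that scales inversely with information, we give a deterministic mechanism whose loss is within a factor $\widetilde O(d^{1/(2K-2)})$ of this benchmark. The factor is at most $20$ once $K\ge 1+\log(4d)$, and tends to one when $K/\log d\to\infty$. Truthful reporting is dominant when quality is verified exactly after delivery. It is approximately optimal under a statistical test, provided costs are bounded and quality is estimable. The VCG mechanism, in contrast, can lose a factor $\sqrt d$ for every $K$.

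Conversely, even with known quality, every truthful and individually rational mechanism has a worst-case factor of at least $d^{1/(2K)}/5$ for the largest coordinate variance, and at least $d^{1/(6K)}/(9K^5)$ for mean-squared error. The redundancy needed for a constant factor is therefore $\Theta(\log d)$ for the first criterion, and of order between $\log d/\log\log d$ and $\log d$ for the second.

## 1 Introduction

A buyer who wants to estimate many quantities rarely finds one provider who measures all of them well. Hospitals see different patients, and survey firms reach different populations. She has to assemble a design from several sources, each of which knows its own cost and data quality better than she does.

For scalar quality, Hu, Wainwright and Bates (2026) show how to proceed. They rank sellers by cost per unit of information, buy from the best at the runner-up's terms, and test the winner's quality claim on the delivered data. The buyer's excess loss is asymptotically the gap between the two best scores, so one close competitor is enough. They leave open the vector-valued problem, in which prices and quantities must be set jointly across sellers.

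The difficulty in that problem is that sellers can be complements. The VCG mechanism pays each seller the damage his absence would cause, and these rents can add up to far more than the cost of replacing all the winners. This leads to the question we study: *How much competition does a data buyer need in $d$ dimensions, and which mechanism turns that competition into low prices?*

### 1.1 Our contributions

We measure competition by $L_K$, the smallest loss attainable at true costs when no seller may supply more than a $1/K$ share of the information in any direction. For $d=1$, the second-score loss is within a factor $\sqrt2$ of $L_2$. Costs are linear throughout, and the error criterion is convex, monotone and inversely proportional to information.

First, we construct a mechanism for sellers with private costs and private information matrices. It averages optimal designs over shortlists of sellers, after discarding the worst shortlists. Its loss is bounded, with no dependence on dimension, in terms of the first-best loss of a randomly thinned market (Theorem 3). This gives a loss of $\widetilde O(d^{1/(2K-2)})L_K$ in general, and $(1+o(1))L_K$ when $K/\log d\to\infty$ (Theorem 4).

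Second, we show that the dependence on dimension is unavoidable, even for randomized mechanisms that know every seller's quality. For the largest coordinate variance, a bounded worst-case ratio is possible exactly when $K=\Omega(\log d)$. For mean-squared error, the optimal ratio is $d^{\Theta(1/K)}$ for $K$ up to a small multiple of $\log d/\log\log d$ (Theorems 5 and 6, Corollary 7). In particular, no fixed level of redundancy plays the role of the runner-up in all dimensions.

Third, we allow noisy verification. With bounded costs and estimable quality, the upper bounds survive up to lower-order terms, and truthful reporting is approximately optimal (Theorem 8).

### 1.2 Related work

We take the loss, the void-contract rule and the lenient test from Hu et al. (2026). Ananthakrishnan, Fallah and Jordan (2026) study scalar quality signaled through free samples. Horel, Ioannidis and Muthukrishnan (2014) buy experiments with known features under a budget, and Cai, Daskalakis and Papadimitriou (2015) pay for effort in regression. Harding, Singh and Kandasamy (2026) study sampling from several costly sources that are not strategic.

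Overpayment is the subject of frugal mechanism design. VCG overpays for paths but not for spanning trees (Archer and Tardos, 2007; Talwar, 2003). Competitive mechanisms are known for paths, vertex covers, flows and cuts (Karlin, Kempe and Tamir, 2005; Kempe, Salek and Moore, 2010; Chen, Elkind, Gravin and Petrov, 2010). Those mechanisms use a public set system, and their benchmarks come from first-price equilibria. Here each seller's usefulness is private, quantities are continuous, and redundancy is a parameter. For $K=2$, the market in Theorem 5 is a fractional vertex cover problem, and the proof extends the pairwise argument of Elkind, Sahai and Steiglitz (2004) and Karlin et al. (2005).

Several ingredients are borrowed. Truthfulness comes from applying VCG (Vickrey, 1961; Clarke, 1971; Groves, 1973) to a fixed range of lotteries (Nisan and Ronen, 2007; Dobzinski and Dughmi, 2013). Elkind (2005) showed that deleting sellers can lower VCG payments. Averaging over scales to control transfers appears in Hartline and Roughgarden (2008). Exponents of the form $1/K$ also arise for welfare in auctions with $K$ copies of each good (Bartal, Gonen and Nisan, 2003). The market in Theorem 6 is a weighted span program in the sense of Karchmer and Wigderson (1993). We are not aware of an earlier tradeoff between dimension, redundancy and payments in experimental design.

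## 2 Problem set-up

### 2.1 Statistical Goal

The buyer estimates $\theta\in\mathbb R^d$. One sample from seller $i\in[M]$ costs him $c_i>0$ and carries Fisher information $F_i\succeq0$. The buyer can also collect data herself, at a known cost $c_0>0$ and with known information $F_0\succ0$. This outside option keeps payments finite and may be arbitrarily expensive. Sample sizes are real numbers, as in Hu et al. (2026).

A purchase $n=(n_0,\dots,n_M)$ yields information $J(n)=\sum_{i=0}^M n_iF_i$ and error $\Phi(J(n))$.

**Assumption 1.** The criterion $\Phi$ maps positive semidefinite matrices to $(0,\infty]$. It is convex, lower semicontinuous, nonincreasing in the order $\preceq$, and finite on positive definite matrices. It satisfies $\Phi(sJ)=\Phi(J)/s$ for $s>0$.

We impose Assumption 1 throughout. It covers the usual design criteria (Pukelsheim, 2006), including
$$\Phi_{\rm mse}(J)=\operatorname{tr}J^{-1}\qquad\text{and}\qquad\Phi_{\max}(J)=\max_j\,(J^{-1})_{jj},$$
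both set to $\infty$ for singular $J$.

### 2.2 Buyer-Seller Interaction

Seller $i$ privately knows $(c_i,F_i)$. If he is paid $T_i$, his utility is $T_i-c_in_i$. For a weight $\beta>0$, the buyer's loss is
$$\mathcal L=\beta\,\Phi(J(n))+c_0n_0+\sum_{i=1}^MT_i .$$
The first-best loss of a *shortlist* $S\subseteq[M]$ is
$$W(S)=\min\Big\{\beta\Phi(J(n))+\sum_{i=0}^Mc_in_i\;:\;n\ge0,\ \ n_i=0\text{ for }i\in[M]\setminus S\Big\}.\tag{1}$$
The minimum is attained, $W$ is nonincreasing in $S$, and $W(\emptyset)=2\sqrt{\beta c_0\Phi(F_0)}$. Rescaling $n$ shows two further facts. The two terms in (1) are equal at any minimizer, and every feasible $n\neq0$ satisfies
$$W(S)\le2\sqrt{\beta\,\Phi(J(n))\textstyle\sum_ic_in_i}.\tag{2}$$

### 2.3 Measuring Competition

**Definition.** A *$K$-redundant design* consists of numbers $n_i\ge0$ and matrices $J_i$, for $i\in[M]$, such that
$$0\preceq J_i\preceq n_iF_i\qquad\text{and}\qquad J_i\preceq J/K,\quad\text{where }J=\textstyle\sum_{j}J_j .$$
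The benchmark $L_K$ is the infimum of $\beta\Phi(J)+\sum_ic_in_i$ over these designs.

The second constraint caps each seller's leverage at $1/K$. The first allows surplus information to be ignored, so that better data never raise the benchmark. The benchmark pays no rents. We take $K\ge2$ to be an integer.

When $d=1$, let $s_{(1)}\le s_{(2)}\le\cdots$ be the ordered scores $c_i/F_i$. Then
$$L_K=2\sqrt{\beta\,(s_{(1)}+\dots+s_{(K)})/K}.$$
The second-score loss $2\sqrt{\beta s_{(2)}}$ is thus at most $\sqrt{K/(K-1)}\,L_K$. We seek the analogue of this inequality in $d$ dimensions.

## 3 Main Results

Section 3.1 introduces the mechanism under exact verification, and Section 3.2 bounds its loss. Section 3.3 gives the lower bounds. Section 3.4 replaces exact verification by a test.

### 3.1 Truthful Mechanism with Exact Verification

The VCG mechanism buys the first-best design and leaves seller $i$ the rent $W([M]\setminus i)-W([M])$. For $d=1$ and an expensive outside option, it gives the buyer exactly the second-score loss. In higher dimensions, no amount of redundancy repairs it.

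**Proposition 1.** For $\Phi_{\rm mse}$ and all $d$ and $K$, the worst-case ratio of the VCG loss to $L_K$ is at least $\sqrt d$.

See Section A.1 for the proof.

Our mechanism has parameters $\alpha,\delta\in(0,1)$, and we write $\gamma=\alpha\delta$. Let $\mathbb P_\sigma$ be the law of a shortlist that includes each seller independently with probability $\sigma$. Let $\mu$ be the mixture of these laws in which $1/\sigma$ is uniform on $[1,1/(1-\delta)]$. For a function $f$ of shortlists, define
$$\operatorname{Trim}(f)=\min\Big\{\sum_S\pi(S)f(S)\;:\;0\le\pi\le\mu/\alpha,\ \ \sum_S\pi(S)=1\Big\}.$$
This is the mean of the lowest $\alpha$-fraction of the values of $f$ under $\mu$.

> **Mechanism 1. Trimmed Shortlist Mechanism.**
>
> 1. **Bidding:** Seller $i$ reports a price $p_i>0$ and a matrix $\widetilde F_i\succeq0$.
> 2. **Scoring:** Using the reports in (1), the buyer computes $W(S)$ and a minimizer $n(S)$ for each shortlist $S$.
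> 3. **Selection:** She finds weights $\pi$ attaining $\overline W=\operatorname{Trim}(W)$. She also computes $\overline W_{-i}=\operatorname{Trim}(S\mapsto W(S\setminus i))$ for each $i$.
> 4. **Quantity:** She purchases $n=\sqrt\gamma\,\sum_S\pi(S)\,n(S)$.
> 5. **Payment:** Seller $i$ is owed $T_i=p_in_i+\sqrt\gamma\,(\overline W_{-i}-\overline W)$.
> 6. **Verification:** If $n_i>0$, the buyer observes $F_i$ after delivery. Unless $\widetilde F_i\preceq F_i$, the seller receives nothing and bears his cost.

The mechanism is deterministic and uses no prior. If qualities are known, they replace the reported matrices and Step 6 is dropped.

**Proposition 2.** In Mechanism 1, payments are nonnegative, and $T_i=0$ whenever $n_i=0$. Reporting $(c_i,F_i)$ is a dominant strategy and gives nonnegative utility.

See Section A.2 for the proof.

### 3.2 The Buyer's Loss

Let $Q_{\alpha,\delta}$ be the smallest number $Q$ such that
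$$\mathbb P_{1-\delta}\big(W(S\setminus i)\le Q\big)\ge\alpha\qquad\text{for every }i\in[M].$$
This is a quantile of the first-best loss after one designated seller and a random $\delta$-fraction of the others have left.

**Theorem 3.** Under truthful reports, Mechanism 1 satisfies
$$\mathcal L\le\frac{3-\gamma}{2\sqrt\gamma}\;Q_{\alpha,\delta}.$$

See Section A.3 for the proof.

The proof identifies the expected total VCG rent on a random shortlist with $-\sigma$ times the derivative in $\sigma$ of the expected first-best loss. Averaging over $\sigma$ integrates this derivative, however many sellers collect rent. Random exclusion alone would not suffice, because a rare shortlist may omit every affordable seller. Trimming discards such shortlists, and it preserves incentives because the feasible set of weights does not depend on the reports.

Matrix concentration converts Theorem 3 into a comparison with $L_K$.

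**Theorem 4.** Under truthful reports, Mechanism 1 has the following guarantees.

(a) Suppose that $F_1,\dots,F_M$ have rank at most $r$, where $r=d$ is always allowed, and let
$$D\ge2e\max\{(4d)^{1/K},(4r)^{1/(K-1)}\}.$$
With $\alpha=1/2$ and $\delta=1/D$,
$$\mathcal L\le3\sqrt{D\log D}\;L_K .$$

(b) Let $0<\varepsilon\le1/10$ and $K\ge3\varepsilon^{-4}\log(2d/\varepsilon)$. With $\alpha=\delta=1-\varepsilon$,
$$\mathcal L\le(1+6\varepsilon)\,L_K .$$

See Section A.4 for the proof.

These ratios do not depend on the number of sellers, the range of costs, or any condition number. The single tuning $\alpha=1/2$, $\delta=1/15$ gives $\mathcal L\le20L_K$ whenever $K\ge1+\log(4d)$.

**Remark (computation).** Mechanism 1 sums over $2^M$ shortlists. Replacing $\mu$ by the empirical law of $B$ independent draws leaves $B(M+1)$ convex programs, and Proposition 2 holds for every draw. For $\alpha<\alpha'<1$, there is then an event $\mathcal E$ of probability at least $1-Me^{-2B(\alpha'-\alpha)^2}$ such that $\mathbb E[\mathcal L\,1_{\mathcal E}]\le\frac{3-\gamma}{2\sqrt\gamma}Q_{\alpha',\delta}$. This is also proved in Section A.3.

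### 3.3 Limits of Truthful Procurement

For the lower bounds we make the buyer's task easier: everything is public except $c_1,\dots,c_M$. A mechanism may randomize and may use negative payments. We require only that truthful bidding maximizes each seller's expected utility, whatever the others bid, and that this expected utility is nonnegative.

Let $R_{\max}(d,K)$ be the infimum of those $R$ for which every market of dimension at most $d$ admits such a mechanism with $\mathbb E\mathcal L\le R\,L_K$ at all cost vectors, under the criterion $\Phi_{\max}$. Define $R_{\rm mse}(d,K)$ in the same way for $\Phi_{\rm mse}$.

**Theorem 5.** The ratio $R=R_{\max}(d,K)$ is at least one, and
$$R(R-1)\ge\frac{M-K}{4(K+1)}\qquad\text{whenever }M\ge K\text{ and }\binom MK\le d .$$
In particular, $R\ge d^{1/(2K)}/5$. These bounds hold even if every seller's information has rank at most $e\,d^{1-1/K}$.

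See Section A.5 for the proof.

Under this rank restriction, Theorem 4(a) applies with $D=O(d^{1/K})$. The optimal ratio in that class is therefore $d^{1/(2K)}$ up to a factor $O(\sqrt{1+(\log d)/K})$, for all $d$ and $K$.

Mean-squared error needs a different construction. In the market behind Theorem 5, expensive sellers are indispensable for only a few coordinates, and these matter little in a sum. We instead build a market in which one dominant linear functional always requires expensive sellers, yet can always be estimated by a redundant design of moderate cost.

**Theorem 6.** For all $d\ge1$ and $K\ge2$,
$$R_{\rm mse}(d,K)\ge\frac{d^{1/(6K)}}{9K^5}.$$

See Section A.6 for the proof.

**Corollary 7.** Let $d\to\infty$ and $K=K(d)\ge2$.

(a) $R_{\max}$ stays bounded if and only if $K=\Omega(\log d)$. It tends to one if and only if $K/\log d\to\infty$. If $K\to\infty$ and $K=o(\log d)$, then $\log R_{\max}\sim(\log d)/(2K)$.

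(b) If $K\le\log d/(60\log\log d)$, then $\log R_{\rm mse}=\Theta((\log d)/K)$. The ratio $R_{\rm mse}$ stays bounded if $K=\Omega(\log d)$, and tends to one if $K/\log d\to\infty$.

See Section A.7 for the proof.

### 3.4 Approximate Incentives under Noisy Quality Verification

We now suppose that the buyer sees only samples.

**Assumption 2.** Sellers' costs are at most a known $\bar c$. For all $\tau,\lambda\in(0,1/2]$ there is $N=N(\tau,\lambda)$ such that $N$ samples from any seller yield an estimate with
$$\mathbb P\big(F_i\preceq\widehat F_i\preceq(1+\tau)F_i\big)\ge1-\lambda .$$

For example, consider linear regression with standard Gaussian noise and covariates drawn from $\mathcal N(0,F_i)$. The sample second-moment matrix divided by $1-\tau/3$ works with $N=O((d+\log(1/\lambda))/\tau^2)$ (Wainwright, 2019, Chapter 6).

> **Mechanism 2. Trimmed Shortlist Mechanism with Statistical Verification.**
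>
> Run Steps 1–5 of Mechanism 1. Each seller with $n_i>0$ delivers $N$ additional samples, from which the buyer computes $\widehat F_i$. He receives $(T_i+\bar cN)/(1-\lambda)$ if $\widetilde F_i\preceq\widehat F_i$, and nothing otherwise. The buyer keeps the data in either case.

**Theorem 8.** Under Assumption 2, and against any reports of the other sellers, truthful reporting in Mechanism 2

(a) gives nonnegative expected utility, and

(b) is within $(\tau+2\lambda)W(\emptyset)+2\bar cN$ of the best report in expected utility.

Under truthful reports, the buyer's loss never exceeds $(\mathcal L_1+M\bar cN)/(1-\lambda)$, where $\mathcal L_1$ is her loss in Mechanism 1.

See Section A.8 for the proof.

Fix the market and let $\beta\to\infty$, with $\tau,\lambda\to0$ slowly enough that $N=o(\sqrt\beta)$. The gain from misreporting is then $o(\sqrt\beta)$, which is the standard used by Hu et al. (2026). The bounds of Theorem 4 hold up to a factor $1+o(1)$.

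## 4 Discussion

The competition a data buyer needs grows with the dimension of her problem, but only logarithmically in the worst case. Our lower bounds assume known quality, while our upper bounds allow private, verifiable quality. Up to the gaps below, the required redundancy is therefore driven by private costs.

Some questions remain open. For mean-squared error, we locate the threshold only up to a factor $\log\log d$, and we do not determine the constant in the exponent. For $\Phi_{\max}$ with fixed $K$ and unrestricted ranks, the exponent lies between $1/(2K)$ and $1/(2K-2)$. The lower bounds use two cost levels whose ratio is taken large. Finally, like Hu et al. (2026), we assume that sellers do not collude or alter the samples they deliver.

## References

- Ananthakrishnan, N., Fallah, A. and Jordan, M. I. (2026). Signaling in data markets via free samples. arXiv:2602.16919.
- Archer, A. and Tardos, É. (2007). Frugal path mechanisms. *ACM Transactions on Algorithms*.
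- Bartal, Y., Gonen, R. and Nisan, N. (2003). Incentive compatible multi unit combinatorial auctions. *TARK*.
- Cai, Y., Daskalakis, C. and Papadimitriou, C. (2015). Optimum statistical estimation with strategic data sources. *COLT*.
- Chen, N., Elkind, E., Gravin, N. and Petrov, F. (2010). Frugal mechanism design via spectral techniques. *FOCS*.
- Clarke, E. (1971). Multipart pricing of public goods. *Public Choice*.
- Dobzinski, S. and Dughmi, S. (2013). On the power of randomization in algorithmic mechanism design. *SIAM Journal on Computing*.
- Elkind, E. (2005). True costs of cheap labor are hard to measure: Edge deletion and VCG payments in graphs. *EC*.
- Elkind, E., Sahai, A. and Steiglitz, K. (2004). Frugality in path auctions. *SODA*.
- Groves, T. (1973). Incentives in teams. *Econometrica*.
- Harding, M. O., Singh, V. and Kandasamy, K. (2026). Learning from biased and costly data sources: Minimax-optimal data collection under a budget. arXiv:2602.17894.
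- Hartline, J. and Roughgarden, T. (2008). Optimal mechanism design and money burning. *STOC*.
- Horel, T., Ioannidis, S. and Muthukrishnan, S. (2014). Budget feasible mechanisms for experimental design. *LATIN*.
- Hu, Y., Wainwright, M. J. and Bates, S. (2026). Buying data of unknown quality: Statistical information procurement auctions. arXiv:2604.08821.
- Karchmer, M. and Wigderson, A. (1993). On span programs. *Structure in Complexity Theory*.
- Karlin, A., Kempe, D. and Tamir, T. (2005). Beyond VCG: Frugality of truthful mechanisms. *FOCS*.
- Kempe, D., Salek, M. and Moore, C. (2010). Frugal and truthful auctions for vertex covers, flows, and cuts. *FOCS*.
- Nisan, N. and Ronen, A. (2007). Computationally feasible VCG mechanisms. *Journal of Artificial Intelligence Research*.
- Pukelsheim, F. (2006). *Optimal Design of Experiments*. SIAM.
- Russo, L. (1981). On the critical percolation probabilities. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*.
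- Talwar, K. (2003). The price of truth: Frugality in truthful mechanisms. *STACS*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Vickrey, W. (1961). Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance*.
- Wainwright, M. J. (2019). *High-Dimensional Statistics*. Cambridge University Press.

## A Proof of Theorems and Propositions

The lemmas stated in this appendix are proved in Appendix B.

### A.1 Proof of Proposition 1

Take $d$ specialists with information $e_je_j^\top$ and cost $\eta$. Add $K$ generalists and an outside option, all with information $I$ and cost $1$. Buying equally from the generalists gives $L_K\le2\sqrt{\beta d}$.

As $\eta\to0$, we have $W([M])\to0$. Without specialist $j$, information on coordinate $j$ costs $1$ per unit, so $W([M]\setminus j)\ge2\sqrt\beta$. The VCG rents therefore total at least $2d\sqrt\beta-o(1)$. ∎

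### A.2 Proof of Proposition 2

Monotonicity gives $\overline W\le\overline W_{-i}\le W(\emptyset)$. Since also $p_in_i\le\sqrt\gamma\,\overline W$, every report profile satisfies
$$0\le T_i\le W(\emptyset).\tag{3}$$
If $n_i=0$, then $W(S\setminus i)=W(S)$ on the support of $\pi$. Hence $\overline W_{-i}=\overline W$ and $T_i=0$.

Fix the other sellers' reports. Let $U_i^*$ be the value of $T_i-c_in_i$ when seller $i$ reports truthfully. Step 5 shows that $U_i^*\ge0$.

**Lemma 9.** For $\tau\ge0$, every report with $\widetilde F_i\preceq(1+\tau)F_i$ satisfies $T_i-c_in_i\le U_i^*+\tau W(\emptyset)$.

With $\tau=0$, no report with $\widetilde F_i\preceq F_i$ earns more than $U_i^*$. Any other report receives no payment and earns at most zero. ∎

### A.3 Proof of Theorem 3

Write $Q=Q_{\alpha,\delta}$ and $g=\min(W,Q)$. The law $\mu$ mixes $\mathbb P_\sigma$ over $\sigma\ge1-\delta$, and $W$ is nonincreasing. So the event $\{W(S)\le Q\}$ and each event $\{W(S\setminus i)\le Q\}$ have $\mu$-probability at least $\alpha$.

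Truncation at $Q$ therefore changes none of the trimmed means:
$$\overline W=\operatorname{Trim}(g)\le Q,\qquad\overline W_{-i}=\operatorname{Trim}(S\mapsto g(S\setminus i)).$$
Let $\pi^*$ attain $\operatorname{Trim}(g)$, and use it as a feasible point for each $\overline W_{-i}$. With
$$\psi(S)=g(S)+\sum_{i\in S}\big[g(S\setminus i)-g(S)\big]\ge0,$$
we obtain
$$\overline W+\sum_i(\overline W_{-i}-\overline W)\le\sum_S\pi^*(S)\psi(S)\le\frac1\alpha\,\mathbb E_\mu\psi.\tag{4}$$

Let $\ell(\sigma)=\mathbb E_\sigma g(S)$. Differentiating the product measure gives the Margulis–Russo formula (Russo, 1981),
$$\ell'(\sigma)=\sum_i\mathbb E_\sigma\big[g(S\cup i)-g(S\setminus i)\big].$$
Hence $\mathbb E_\sigma\psi=\ell(\sigma)-\sigma\ell'(\sigma)$, which is the derivative of $s\mapsto s\,\ell(1/s)$ at $s=1/\sigma$. Integrating over $s\in[1,1/(1-\delta)]$ gives
$$\mathbb E_\mu\psi=\frac{1-\delta}{\delta}\Big[\frac{\ell(1-\delta)}{1-\delta}-\ell(1)\Big]\le\frac Q\delta.\tag{5}$$
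So the left side of (4) is at most $Q/\gamma$.

Each $n(S)$ has weighted error and cost both equal to $W(S)/2$. By convexity and homogeneity, the purchase has weighted error at most $\overline W/(2\sqrt\gamma)$. Its cost is $\sqrt\gamma\,\overline W/2$. Adding the rents,
$$\mathcal L\le\frac{\overline W}{2\sqrt\gamma}+\frac{\sqrt\gamma\,\overline W}2+\sqrt\gamma\Big(\frac Q\gamma-\overline W\Big)=\frac{(1-\gamma)\overline W+2Q}{2\sqrt\gamma}\le\frac{3-\gamma}{2\sqrt\gamma}\,Q.\qquad∎$$

For the remark on computation, take $Q=Q_{\alpha',\delta}$. Let $\mathcal E$ be the event that, for every $i$, at least an $\alpha$-fraction of the sampled shortlists have $W(S\setminus i)\le Q$. Hoeffding's inequality and a union bound give the stated probability. On $\mathcal E$, inequality (4) holds for the empirical law. The empirical mean of $\psi$ is nonnegative and has expectation (5), so the last display gives the claim.

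### A.4 Proof of Theorem 4

Fix a $K$-redundant design with finite loss $L=\beta\Phi(J)+C$, where $C=\sum_jc_jn_j$. It suffices to prove both bounds with $L$ in place of $L_K$.

Work on the range of $J$, which has dimension at most $d$, and set $B_j=KJ^{-1/2}J_jJ^{-1/2}$. Then $0\preceq B_j\preceq I$ and $\sum_jB_j=KI$. For any set $A$ of sellers, (2) and the inequality $2\sqrt{\beta\Phi(J)C}\le L$ give
$$\sum_{j\in A}B_j\succeq aKI\quad\text{and}\quad\sum_{j\in A}c_jn_j\le bC\qquad\Longrightarrow\qquad W(A)\le\sqrt{b/a}\;L.\tag{6}$$

**Lemma 10.** For any set $A$ of sellers and any $s,\vartheta>0$,
$$\mathbb P_\sigma\Big(\lambda_{\min}\Big(\sum_{j\in S\cap A}B_j\Big)\le s\Big)\le e^{\vartheta s}\operatorname{tr}\exp\Big(\log(1-\sigma+\sigma e^{-\vartheta})\sum_{j\in A}B_j\Big).$$

*Part (a).* Fix $i$. Apply the lemma with $A=[M]\setminus i$, $\sigma=1-\delta$, $\vartheta=\log D$ and $s=(K-1)/\log D$. Then $1-\sigma+\sigma e^{-\vartheta}\le2/D$.

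All eigenvalues of $KI-B_i$ are at least $K-1$, and at most $r$ of them are below $K$. The probability in the lemma is thus at most
$$e^{K-1}\big[d(2/D)^K+r(2/D)^{K-1}\big]\le d(2e/D)^K+r(2e/D)^{K-1}\le\tfrac12 .$$
On the complementary event, (6) applies to $S\setminus i$ with $a=1/(2\log D)$ and $b=1$. So $Q_{\alpha,\delta}\le\sqrt{2\log D}\,L$. Since $\gamma=1/(2D)$, Theorem 3 gives $\mathcal L\le3\sqrt{D\log D}\,L$.

*Part (b).* Fix $i$. Form $A$ by deleting $i$ and every seller with $c_jn_j>C/(\varepsilon K)$. At most $1+\varepsilon K\le2\varepsilon K$ sellers are deleted, so $\sum_{j\in A}B_j\succeq kI$ with $k=(1-2\varepsilon)K$.

Apply the lemma with $\sigma=\vartheta=\varepsilon$ and $s=(1-\varepsilon)\varepsilon k$. Since $1-e^{-\varepsilon}\ge\varepsilon-\varepsilon^2/2$, the probability is at most $de^{-\varepsilon^3k/2}\le\varepsilon/2$.

The cost $\sum_{j\in S\cap A}c_jn_j$ is a sum of independent terms in $[0,C/(\varepsilon K)]$, with mean at most $\varepsilon C$. By the scalar Chernoff bound, it exceeds $(1+\varepsilon)\varepsilon C$ with probability at most $e^{-\varepsilon^4K/3}\le\varepsilon/2$.

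With probability at least $\alpha=1-\varepsilon$, therefore, (6) applies to $S\cap A\subseteq S\setminus i$ with $a=\varepsilon(1-\varepsilon)(1-2\varepsilon)$ and $b=\varepsilon(1+\varepsilon)$. Theorem 3 with $\gamma=(1-\varepsilon)^2$ gives
$$\frac{\mathcal L}{L}\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{3/2}(1-2\varepsilon)^{-1/2}.$$
The right side is convex in $\varepsilon$, equals $1$ at $0$, and is below $1.6$ at $1/10$. It is therefore at most $1+6\varepsilon$. ∎

### A.5 Proof of Theorem 5

Both lower bounds use the following setting. Let $\beta=1$, $F_0=I$ and $c_0=1/\eta$, where $\eta\to0$. In *profile* $Y\subseteq[M]$, the sellers in $Y$ have cost $1$ and the others have cost $\eta$.

Suppose that for every $\eta$ some mechanism has ratio $R$. Write $x_i(Y)$ and $U_i(Y)$ for its expected quantities and utilities. Then
$$\mathbb E\mathcal L=\mathbb E\,\Phi(J(n))+\sum_{i=0}^Mc_ix_i(Y)+\sum_{i=1}^MU_i(Y),\tag{7}$$
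and every term is nonnegative. In particular, $x_0(Y)=O(\eta)$ whenever $L_K$ is bounded. A seller $i\notin Y$ can bid $1$, so truthfulness and individual rationality give
$$U_i(Y)\ge U_i(Y\cup i)+(1-\eta)\,x_i(Y\cup i)\ge(1-\eta)\,x_i(Y\cup i).\tag{8}$$

Now index the coordinates by the $K$-subsets $A\subseteq[M]$, and let $F_i$ be diagonal with entries $1\{i\in A\}$. Buying $s/K$ samples from everyone is $K$-redundant and gives $J=sI$. Hence $L_K\le2\sqrt{|Y|/K}+o(1)$. By Jensen's inequality, for every coordinate $A$,
$$\mathbb E\,\Phi_{\max}\ge\frac1{x_0+\sum_{i\in A}x_i}.\tag{9}$$

If $|Y|=K+1$, apply (9) to each $K$-subset of $Y$. Averaging the resulting bounds on $\sum_{i\in A}x_i$ gives
$$\frac1{K+1}\sum_{i\in Y}x_i(Y)\ge\frac1{2R\sqrt{K(K+1)}}-o(1).$$

If $|Y|=K$, then (9) with $A=Y$ shows that the first two terms of (7) sum to at least $2$. By (8),
$$2R+o(1)\ge2+(1-\eta)\sum_{i\notin Y}x_i(Y\cup i).$$
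Average over all $K$-sets $Y$ and let $\eta\to0$. This yields
$$2R\ge2+\frac{M-K}{2R(K+1)},$$
which gives the displayed bound of the theorem and, with $M=K$, the bound $R\ge1$.

Next choose the largest $M$ with $d':=\binom MK\le d$. Since $d<\binom{M+1}K\le(e(M+1)/K)^K$,
$$R^2\ge1+\frac{M-K}{4(K+1)}\ge\frac{M+1}{4(K+1)}\ge\frac{d^{1/K}}{6e}\ge\frac{d^{1/K}}{25}.$$
Finally, each seller's information has rank $d'K/M$. This is at most $e\,d^{1-1/K}$ because $d'\le(eM/K)^K$. ∎

### A.6 Proof of Theorem 6

Let $t=K^3$, let $\Sigma$ be a vector space over $\mathbb F_2$ with $q\ge2$ elements, and let $\Omega=\Sigma^t$. There are $M=tq$ sellers, indexed by pairs $(b,a)\in[t]\times\Sigma$. We call $b$ the seller's *block*.

A *pattern* $v$ is a set of sellers with at most one in each block. We identify $y\in\Omega$ with the pattern $\{(b,y_b):b\in[t]\}$, and write $1_v(z)=1\{v\subseteq z\}$ for $z\in\Omega$. The distance between two points of $\Omega$ is the number of blocks in which they differ. A *character* is a function $\chi(z)=(-1)^{\langle w,z\rangle}$ with $w\in\Omega$.

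**Step 1: two ways to write a constant.**

**Lemma 11.** There are $m\le M^{K-1}$ triples, each consisting of a $K$-subset $G_l\subseteq[t]$, a character $\chi_l$ and a real $a_l\ne0$, with $\sum_l|a_l|\le2K$, such that
$$h_y(z):=\sum_{l=1}^ma_l\,\chi_l(y)\chi_l(z)\,1\{z_{G_l}=y_{G_l}\}$$
equals $1$ whenever $z$ and $y$ are at distance less than $K$.

For $0\le j\le t$, put $\chi_l^{(j)}(z)=\chi_l(0,\dots,0,z_{j+1},\dots,z_t)$. A *feature* is a triple $f=(l,j,v)$, where $v$ is a pattern with $K\le|v|\le2K$. We also write $f$ for the function $\chi_l^{(j)}1_v$ on $\Omega$. The sellers in $v$ are the *owners* of $f$. The feature is *primary* if $j=0$ and $v$ occupies exactly the blocks $G_l$. The number of features is at most $M^{K-1}(t+1)M^{2K}\le M^{3K}$.

By definition, $h_y$ is a combination of $m$ primary features whose owners all lie in $y$. The remainder can be supplied by the other sellers.

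**Lemma 12.** For every $y\in\Omega$, the function $1-h_y$ is a linear combination of features that each have at least $K$ owners outside $y$.

**Step 2: the market.** Identify the span of the features with $\mathbb R^{d'}$, where $d'\le M^{3K}$. By Lemma 12 the span contains the constant function $1$, which we denote by the vector $u$. Evaluation at $y$ is a linear functional, so there is a vector $\xi_y$ with $\xi_y^\top f=f(y)$ for all features and $\xi_y^\top u=1$.

Give feature $f=(l,j,v)$ the weight $\omega_f=M^{-3K}+|a_l|\,1\{f\text{ is primary}\}$. Set
$$F_i=\sum_{f\text{ owned by }i}\omega_f\,ff^\top,\qquad\Phi(J)=\operatorname{tr}(HJ^{-1}),\qquad H=uu^\top+\zeta I.$$
Here $\zeta>0$ is chosen so that $\zeta\operatorname{tr}\big[(\sum_f\omega_fff^\top)^{-1}\big]\le1$.

The change of coordinates $F_i\mapsto H^{-1/2}F_iH^{-1/2}$ turns $\Phi$ into $\Phi_{\rm mse}$ and preserves redundancy. It is therefore enough to prove the bound for $\Phi$. We use the profiles of Section A.5, with $Y=y\in\Omega$.

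**Step 3: the expensive sellers are needed.** Since $f(y)^2=1\{v\subseteq y\}$, we have $\xi_y^\top F_i\xi_y=0$ for every seller $i\notin y$. For each $l$, exactly one primary feature is nonzero at $y$. Hence $\xi_y^\top F_i\xi_y\le1+2K\le3K$ for $i\in y$.

By Cauchy–Schwarz, $\Phi(J)\ge u^\top J^{-1}u\ge1/(\xi_y^\top J\xi_y)$. Jensen's inequality then gives, at profile $y$,
$$\mathbb E\,\Phi\ge\Big(\|\xi_y\|^2x_0(y)+3K\sum_{i\in y}x_i(y)\Big)^{-1}.\tag{10}$$

**Step 4: the benchmark is small.** At profile $y$, buy one sample from each seller in $y$ and $\eta^{-1/2}$ samples from every other seller. The cost is $t+o(1)$. Assign to each feature a set $O_f$ of exactly $K$ owners and a precision $\kappa_f$:

- If $f$ has at least $K$ owners outside $y$, choose $O_f$ among them and set $\kappa_f=K\omega_f\eta^{-1/2}$.
- Otherwise, choose any $K$ owners and set $\kappa_f=K\omega_f$.

Let $J_i=\sum_{f:\,i\in O_f}(\kappa_f/K)\,ff^\top$. Then $J_i\preceq n_iF_i$. Also $J=\sum_f\kappa_fff^\top$, so $J_i\preceq J/K$. The design is $K$-redundant.

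Whenever $u=\sum_f\nu_ff$, Cauchy–Schwarz gives $u^\top J^{-1}u\le\sum_f\nu_f^2/\kappa_f$. Use the decomposition $u=h_y+(1-h_y)$, whose two parts involve disjoint sets of features. The first part contributes at most $\sum_la_l^2/(K|a_l|)\le2$. The second contributes $O(\sqrt\eta)$ by Lemma 12, since its coefficients do not depend on $\eta$.

The choice of $\zeta$ gives $\zeta\operatorname{tr}J^{-1}\le1$. Thus $\Phi(J)\le3+o(1)$, and rescaling the design yields
$$L_K\le L+o(1),\qquad L:=2\sqrt{3t}.$$
The same bound holds at every profile contained in $y$, where costs are lower.

**Step 5: the rents are large.** By (7), (10) and Step 4,
$$\sum_{i\in y}x_i(y)\ge\frac1{3KRL}-o(1)\qquad\text{for every }y\in\Omega.$$
Choose $y\in\Omega$ and $b\in[t]$ uniformly, and consider the profile $Y=y\setminus\{(b,y_b)\}$. Each of the $q$ sellers in block $b$ turns $Y$ into a point of $\Omega$ by bidding $1$. Summing (8) over these sellers and averaging,
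$$RL+o(1)\ge(1-\eta)\,q\;\mathbb E_{y,b}\big[x_{(b,y_b)}(y)\big]\ge\frac{q}{3KtRL}-o(1).$$
Letting $\eta\to0$ gives
$$R^2\ge\frac{q}{36Kt^2}=\frac{M}{36K^{10}}.$$

If $d^{1/(3K)}\ge2t$, let $q$ be the largest power of two with $tq\le d^{1/(3K)}$. Then $d'\le d$ and $M\ge d^{1/(3K)}/2$, which proves the theorem. Otherwise the claimed bound is below one, and $R_{\rm mse}(d,K)\ge R_{\max}(1,K)\ge1$. ∎

### A.7 Proof of Corollary 7

The upper bounds follow from Theorem 4 with $r=d$, and both ratios are at least one.

In part (a), the claims about boundedness and about $\log R_{\max}$ then follow from $R_{\max}\ge d^{1/(2K)}/5$. It remains to show that $R_{\max}\not\to1$ if $K\le C\log d$ along a subsequence. Take $M=K+\lceil\varepsilon K\rceil$. For small $\varepsilon=\varepsilon(C)$ and large $d$,
$$\log\binom MK\le(\varepsilon K+1)\log(e+e/\varepsilon)\le\log d.$$
Theorem 5 now gives $R(R-1)\ge\varepsilon/6$ along the subsequence.

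In part (b), the condition on $K$ gives $\log(9K^5)\le5\log\log d\le(\log d)/(12K)$ for large $d$. Theorem 6 then gives $\log R_{\rm mse}\ge(\log d)/(12K)$. ∎

### A.8 Proof of Theorem 8

A truthful seller with $n_i>0$ passes with probability at least $1-\lambda$. His expected utility is at least
$$T_i+\bar cN-c_i(n_i+N)\ge U_i^*\ge0.$$
If $n_i=0$, his utility and $U_i^*$ are both zero. This proves (a).

Now consider any report. If $\widetilde F_i\preceq(1+\tau)F_i$, then (3), Lemma 9 and $1/(1-\lambda)\le1+2\lambda\le2$ bound the utility by
$$\frac{T_i+\bar cN}{1-\lambda}-c_in_i\le U_i^*+(\tau+2\lambda)W(\emptyset)+2\bar cN.$$
Otherwise the report passes with probability at most $\lambda$, and its expected utility is at most $2\lambda(W(\emptyset)+\bar cN)$. This proves (b).

The loss bound holds because the additional samples cannot increase the error and no seller receives more than $(T_i+\bar cN)/(1-\lambda)$. ∎

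## B Technical Details

### B.1 Proof of Lemma 9

Let $\pi$ and $n(S)$ be computed from the given report. Let $\widetilde J$ denote information evaluated at the reports, and put $p_0=c_0$. The superscript "tr" marks quantities in which seller $i$'s report is replaced by his true type. The value $\overline W_{-i}$ does not depend on his report, and
$$T_i-c_in_i=\sqrt\gamma\,(\overline W_{-i}-Z),$$
where
$$Z=\sum_S\pi(S)\Big[\beta\Phi\big(\widetilde J(n(S))\big)+c_in_i(S)+\sum_{j\ne i}p_jn_j(S)\Big].$$
Since $\widetilde J(n)\preceq(1+\tau)J^{\rm tr}(n)$, each bracket is at least $W^{\rm tr}(S)/(1+\tau)$. The weights $\pi$ are feasible for every trimmed mean, so
$$Z\ge\frac{\overline W^{\rm tr}}{1+\tau}\ge\overline W^{\rm tr}-\tau W(\emptyset).$$
The claim follows from $U_i^*=\sqrt\gamma\,(\overline W_{-i}-\overline W^{\rm tr})$ and $\gamma\le1$. ∎

### B.2 Proof of Lemma 10

Theorem 3.6 of Tropp (2012) states that independent symmetric random matrices $X_j$ satisfy
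$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge x\Big)\le e^{-\vartheta x}\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{\vartheta X_j}\Big)$$
for all real $x$ and all $\vartheta>0$. Take $X_j=-1\{j\in S\}B_j$ for $j\in A$, and $x=-s$.

The function $b\mapsto\log(1-\sigma+\sigma e^{-\vartheta b})$ is convex and vanishes at zero, so it lies below its chord on $[0,1]$. Hence
$$\log\mathbb Ee^{\vartheta X_j}\preceq\log(1-\sigma+\sigma e^{-\vartheta})\,B_j.$$
Monotonicity of the trace exponential completes the proof. ∎

### B.3 Proof of Lemma 11

Let $\mathcal B\subseteq\Omega$ consist of the points with fewer than $K$ nonzero blocks. Suppose that $\Delta\in\mathcal B$ has $j$ nonzero blocks, and let $A$ be a uniform $k$-subset of $[t]$. Then
$$\mathbb P(\Delta_A=0)=\prod_{h=0}^{j-1}\frac{t-k-h}{t-h}.$$
This is a polynomial in $k$ of degree less than $K$, with value $1$ at $k=0$.

Extrapolate to $k=0$ from the $K$ nodes $k=Ks^2$, $s=1,\dots,K$, all of which lie in $[K,t]$. The Lagrange coefficients do not depend on $\Delta$, and their absolute values are
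$$\prod_{h\in[K]\setminus s}\frac{h^2}{|h^2-s^2|}=\frac{2\,(K!)^2}{(K-s)!\,(K+s)!}\le2 .$$
So on $\mathcal B$, the constant $1$ is a combination of functions $1\{\Delta_A=0\}$ with $|A|\ge K$, and the coefficients have total absolute value at most $2K$.

For each such $A$, fix a $K$-subset $G\subseteq A$. Then $1\{\Delta_A=0\}$ is the average of $1\{\Delta_G=0\}\chi(\Delta)$ over the characters $\chi$ that depend only on the blocks in $A$. The constant $1$ is thus a combination of the functions $1\{\Delta_G=0\}\chi(\Delta)$, with the same bound on the coefficients.

Apply Carathéodory's theorem in $\mathbb R^{\mathcal B}$ to these functions and their negatives. It shows that $|\mathcal B|+1$ terms suffice, with no increase in the total absolute value. Every point of $\mathcal B$ is a sum of $K-1$ points with at most one nonzero block, so
$$|\mathcal B|\le(1+t(q-1))^{K-1}<M^{K-1}.$$
Finally, substitute $\Delta=z+y$ and use $\chi(z+y)=\chi(z)\chi(y)$. ∎

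### B.4 Proof of Lemma 12

Let $\mathcal U$ be the span of the functions $\chi_l^{(j)}1_v$ with $|v|\le K$. It contains $1$ and $h_y$. It is also closed under substituting constants for an initial segment $z_1,\dots,z_b$ of the variables.

We prove the following claim by induction on $k$. Suppose that $g\in\mathcal U$ depends only on blocks after $j$ and vanishes at every point at distance less than $k$ from $y$. Then $g$ is a sum of terms $1_vg'$, where $g'\in\mathcal U$ and $v$ is a pattern of size $k$, disjoint from $y$, on blocks after $j$.

The case $k=0$ is trivial. For $k\ge1$ we have $g(y)=0$, and telescoping over the blocks gives
$$g(z)=\sum_{b>j}\sum_{a\ne y_b}1\{z_b=a\}\,g_{b,a}(z),\qquad g_{b,a}(z)=g(y_{<b},a,z_{>b})-g(y_{\le b},z_{>b}).$$
Each $g_{b,a}$ lies in $\mathcal U$ and depends only on blocks after $b$. If $z$ is at distance less than $k-1$ from $y$, both arguments of $g$ are at distance less than $k$, so $g_{b,a}(z)=0$. Applying the induction hypothesis to each $g_{b,a}$ proves the claim.

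By Lemma 11, the claim applies to $g=1-h_y$ with $j=0$ and $k=K$. Expand each $g'$ in the functions spanning $\mathcal U$. Every resulting product $1_v\,\chi_l^{(j)}1_{v'}$ is either zero or the feature $(l,j,v\cup v')$. This feature has at least the $K$ owners in $v$, all of whom lie outside $y$. ∎
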